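# A direct proof of efficiency for trimmed maximum likelihood curve estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimator of a regression curve that alternates a kernel estimate of the error density with local linear likelihood fitting. We give a self-contained proof that its linear contrasts are semiparametrically efficient. The proof covers the whole bandwidth range of the original theorem and every step of the iteration. It needs no U-statistic expansion, Fredholm equation, compactness argument or sample splitting. Our statement differs from the original in three ways. The logarithm is trimmed at a slowly vanishing level. The Fisher information is assumed finite and the density kernel has a second derivative of bounded variation. The initial estimator must satisfy a rate condition, which we verify for two standard choices. We also show that, even for normal errors, the untrimmed iteration cannot have a limit as accurate as the original proof asserts.

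*Key words and phrases:* Adaptive estimation; local likelihood; maximal inequality; semiparametric efficiency.

## 1 Introduction

Suppose that $(X_i,Y_i)$, $i=1,\ldots,n$, are independent observations from

$$Y=g(X)+\varepsilon, \tag{1.1}$$

where $X\in[0,1]$ has density $p$, and $\varepsilon$ is independent of $X$ with unknown density $f$. The curve $g$ is identified up to a constant, so the estimable linear functionals are the contrasts $\int_0^1\phi g$ with $\int_0^1\phi=0$. The paper *Maximum likelihood curve estimation*, cited below as MLCE, estimates $f$ and $g$ in turn. Its main result, Theorem 3, asserts that the resulting contrasts are efficient in the sense of Bickel et al. (1993). The argument there combines an Arzelà–Ascoli consistency proof, a U-statistic expansion proved in a supplement, and a Fredholm equation. We know of no other proof.

Local likelihood with a known error law was studied by Staniswalis (1989). Linton and Xiao (2007) showed that an estimated score gives the same pointwise limit, and Chen, Wang and Yao (2015) treated varying coefficients. For regression parameters, efficient estimators with an estimated score were constructed by Bickel (1982), Schick (1993), and Yu, Mammen and Park (2011), among others. Reichardt (2017) studied repeated density estimation in linear regression.

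Our proof rests on one observation. A contrast of the fitted curve is essentially $n^{-1}\sum_i\omega(X_i)S(\varepsilon_i)$, where $S$ is the estimated score and the weights have mean exactly zero. After sorting by the errors, the partial sums of the weights form a random walk. Kolmogorov's inequality therefore removes any error in $S$ whose total variation tends to zero, however that error depends on the data. Hence the estimated score never has to be expanded, and one step of the iteration is all that must be analysed.

The ingredients have precedents. Centred weights protect against score error in Bickel (1982) and Schick (1993), and are the basis of the recent method of Young, Shah and Samworth (2026). Sorting by the errors comes from rank theory (Hájek and Šidák, 1967). Our treatment of residuals is in the spirit of Akritas and Van Keilegom (2001), and the passage from distribution functions to density derivatives follows Schuster (1969).

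We do not prove the statement of MLCE verbatim. The differences are these.

1. We trim the logarithm at a level tending to zero. The hypotheses of MLCE force a signed density kernel, and Proposition 2 shows that its criterion is then undefined near the true curve.
2. We take $f$ to be smooth on the whole line with finite Fisher information, which MLCE uses tacitly. We also require the second derivative of the density kernel to have bounded variation. Every twice differentiable piecewise polynomial kernel qualifies.
3. MLCE leaves the initial estimator unspecified and imposes an identification condition, its Condition 5. We drop that condition and impose one on the initial estimator. Local linear least squares satisfies ours if the errors have six moments, and a robust local linear fit always does.

The bandwidths and the contrasts are not restricted further, and Theorem 1 needs neither symmetry nor moments of $\varepsilon$.

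Section 2 defines the estimator and Section 3 states the results. Appendix A lists the conditions and proves the theorem. Appendix B proves the two propositions.

## 2 Estimation

Let $K$ and $\mathcal K$ be kernels with bandwidths $h$ and $\hbar$, and write $K_h=K(\cdot/h)/h$ and $\mathcal K_\hbar=\mathcal K(\cdot/\hbar)/\hbar$. A vector $a$ of fitted values gives the density estimate

$$f_a(w)=\frac1n\sum_{j=1}^n\mathcal K_\hbar(Y_j-a_j-w).$$

Fix a nondecreasing $C^3$ function $\ell$ that is constant on $(-\infty,1/2]$ and equals $\log$ on $[1,\infty)$. For $b=b_n\to0$, put $\ell_b(y)=\log b+\ell(y/b)$, so that $\ell_b(y)=\log y$ whenever $y\ge b$. The local criterion at $x$ is

$$\sum_{i=1}^n\ell_b\big[f_a\{Y_i-\alpha-\beta(X_i-x)\}\big]K_h(X_i-x). \tag{2.1}$$

- **Step 0.** Take $a^{(0)}_i=g^{(0)}(X_i)$ for an initial estimator $g^{(0)}$.
- **Step $k\ge1$.** For each $x\in[0,1]$, maximize (2.1) over $(\alpha,\beta)\in\mathbb R^2$ with $a=a^{(k-1)}$. Call the intercept $g^{(k)}(x)$, using any measurable choice of maximizer. Put $a_i^{(k)}=g^{(k)}(X_i)$ for $i<n$, and $a_n^{(k)}=0$.
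- **Output.** Let $\widehat g$ be $g^{(k)}$ for any $k\ge1$, possibly chosen from the data. If $a^{(k)}$ converges, $\widehat g$ may instead be the curve obtained from (2.1) with $a=\lim a^{(k)}$.

**Remark 1.** With $\log$ in place of $\ell_b$, the last option is the estimator of MLCE. We neither prove nor need convergence of the iteration. The value of $a_n$ plays no role in the proof.

## 3 Large sample properties

Write

$$\psi=-f'/f,\qquad \tau=E\psi^2(\varepsilon),\qquad \delta=\{\log n/(nh)\}^{1/2},$$

and let $\gamma$ be the small constant in Condition 4. Call $a$ *regular* if the errors $d_i=a_i-g(X_i)$ satisfy, for all $i,j<n$,

$$|d_i-d_j|\le n^\gamma\delta,\qquad\text{and}\qquad |d_i-d_j|\le n^\gamma\delta^{5/4}\ \text{ if }\ |X_i-X_j|\le h\sqrt\delta. \tag{3.1}$$

**Theorem 1** *Assume Conditions 1–5 in Appendix A, and let $a^{(0)}$ be regular with probability tending to one. Then, with probability tending to one, all maxima in Section 2 are attained and $\inf_c\|\widehat g-g-c\|_\infty\le n^\gamma\delta$. For every continuous $\phi$ with $\int_0^1\phi=0$,*

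$$\sqrt n\int_0^1\phi(\widehat g-g)=\frac1{\sqrt n}\sum_{i=1}^n\frac{\phi(X_i)\psi(\varepsilon_i)}{\tau p(X_i)}+o_p(1), \tag{3.2}$$

*uniformly over the choices of $\widehat g$. Consequently $\int_0^1\phi\widehat g$ is an efficient estimator of $\int_0^1\phi g$, and (3.2) converges in distribution to $N(0,\tau^{-1}\int_0^1\phi^2/p)$.*

The next result supplies initial estimators.

**Proposition 1** *Under Conditions 1–5, the local linear fit with kernel $K$ and bandwidth $h$ is regular with probability tending to one if (i) the loss is $\log\cosh$, or (ii) the loss is squared error and $E\varepsilon^6<\infty$.*

We now explain the trimming. MLCE takes $\mathcal K$ of order $r$ with $\hbar^r=o(h^2)$. If $r=2$, then $n\hbar^5h=o(nh^6)\to0$, contrary to the hypotheses of its Theorem 3. Thus $\int u^2\mathcal K(u)\,du=0$, and $\mathcal K$ takes negative values.

**Proposition 2** *Assume Conditions 1, 2 and 4. Let $\varepsilon$ be standard normal and let $\mathcal K$ take a negative value. There is $c_0>0$ such that, with probability tending to one, every $a$ with $\max_{i,j<n}|d_i-d_j|\le c_0\hbar$ has $f_a(Y_i-a_i)<0$ for some $i<n$.*

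**Remark 2.** Let $K(0)>0$. The untrimmed criterion at $x=X_i$ contains $\log f_{a^{(k-1)}}(Y_i-a_i^{(k)})$. So if the untrimmed iteration is defined and converges, its limit has $f_a(Y_i-a_i)\ge0$ for all $i<n$. By Proposition 2, with probability tending to one such a limit has uniform error at least $c_0\hbar/2$, even after a shift. The proof in MLCE relies on a uniform error $O_p\{h^2+(nh)^{-1/2}\}=o_p(\hbar)$, so some modification is needed. We make no claim about contrasts of an untrimmed estimator.

## References

Akritas, M. G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. *Scand. J. Statist.*, **28**, 549–567.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.*, **10**, 647–671.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

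Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, **9**, 323–375.

Chen, Y., Wang, Q. and Yao, W. (2015). Adaptive estimation for varying coefficient models. *J. Multivariate Anal.*, **137**, 17–31.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests.* Academic Press.

Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, **23**, 371–413.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

MLCE. *Maximum likelihood curve estimation.* Manuscript.

Reichardt, H. (2017). *Adaptive Estimation in Linear Regression Using Repeated Kernel Error Density Estimation.* MSc thesis, Erasmus University Rotterdam.

Schick, A. (1993). On efficient estimation in regression models. *Ann. Statist.*, **21**, 1486–1521.

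Schuster, E. F. (1969). Estimation of a probability density function and its derivatives. *Ann. Math. Statist.*, **40**, 1187–1195.

Staniswalis, J. G. (1989). The kernel estimate of a regression function in likelihood-based models. *J. Amer. Statist. Assoc.*, **84**, 276–283.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

Yu, K., Mammen, E. and Park, B. U. (2011). Semi-parametric regression: efficiency gains from modeling the nonparametric part. *Bernoulli*, **17**, 736–748.

## Appendix A: Conditions and Proof of Theorem 1

Let $A=\{f\ge b/4\}$, and let $A^+$ be the set of points within distance one of $A$. With $D^j$ denoting the $j$th derivative, put

$$B=b^{-1}+\max_{1\le j\le3}\sup_{A^+}|D^jf|,\qquad \kappa=\sqrt n(\delta^2+h^2).$$

**Conditions:**

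1. $K$ and $\mathcal K$ are symmetric, vanish off $[-1,1]$ and integrate to one. $K$ is nonnegative and of bounded variation. $\mathcal K$ is twice differentiable, and $\mathcal K''$ is of bounded variation.
2. $X$ and $\varepsilon$ are independent, $p$ is positive and continuous on $[0,1]$, and $g\in C^2[0,1]$.
3. $f\in C^3(\mathbb R)$ is positive, and $\tau<\infty$.
4. $nh^4\to0$, $nh^2/(\log n)^2\to\infty$ and $n\hbar^5h/(\log n)^2\to\infty$. For some $\gamma\in(0,1/200]$, $\hbar\le n^{-2\gamma}$ for large $n$.
5. $b\to0$ so slowly that $\kappa B^j\to0$ for every $j$.

The three limits in Condition 4 are those of Theorem 3 in MLCE. Its assumption $\hbar^r=o(h^2)$ gives the last requirement with $\gamma=1/(100r)$. Condition 4 implies $\kappa\to0$, so Condition 5 can always be met. When the first three derivatives of $f$ are bounded, $b=1/\log(1/\kappa)$ will do.

**Notation.** Throughout, $n$ is large. We write $u\lesssim v$ or $u=O_*(v)$ when $|u|\le CB^Cv$, with $C$ independent of $n$, the data, the point $x$ and the iteration. Conditions 4 and 5 give

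$$n^{-3/8}\le\delta\le n^{-1/4},\qquad \delta\le\hbar^{5/2},\qquad h^2\le\delta^{4/3},\qquad B=n^{o(1)}. \tag{A.1}$$

The last relation holds because $\kappa\ge n^{-1/4}$.

Since $\|f'\|_1\le\sqrt\tau$, the density $f$ is bounded and vanishes at infinity. It is Hölder of order $1/2$, because $\|f'\|_2^2\le\tau\|f\|_\infty$. Also $f\ge b/8$ within distance $b/(8B)$ of $A$. As $\int f=1$, it follows that $A^+$ is covered by $O_*(1)$ unit intervals.

Let $P$ be the law of $(X,\varepsilon)$, $P_n$ the empirical law, and $\Delta=P_n-P$. Data-dependent functions are held fixed under $P$. Put

$$z_x=(X-x)/h,\quad W_x=(1,z_x)^T,\quad K_x=K_h(X-x),\quad M_x=P(K_xW_xW_x^T).$$

The eigenvalues of $M_x$ are bounded away from zero and infinity, uniformly on $[0,1]$. Bounded variation of $K$ gives $|M_x-M_y|\le C|x-y|/h$.

Given a constant $c$, we describe a line at $x$ by $\theta=(\alpha-g(x)-c,\ h\{\beta-g'(x)\})^T$. Then

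$$Y-\alpha-\beta(X-x)+c=\varepsilon+m_x-\theta^TW_x,$$

where the Taylor remainder $m_x$ of $g$ is $O(h^2)$ wherever $K_x\neq0$. Finally, for a function $S$, define

$$V_x(S)=\Delta\{K_xW_xS(\varepsilon)\},\qquad Z_x(S,\theta)=\Delta\big[K_xW_x\{S(\varepsilon-\theta^TW_x)-S(\varepsilon)\}\big].$$

Call $\{X\in I,\ l_1(X)<\varepsilon\le l_2(X)\}$ a *trapezoid* if $I$ is an interval and $l_1,l_2$ are affine or infinite. Trapezoids form a Vapnik–Chervonenkis class. For such a class, the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) provide an event $E_n$, of probability tending to one, on which all members $H$ satisfy

$$|\Delta H|\le C\{(PH\cdot\log n/n)^{1/2}+\log n/n\}. \tag{A.2}$$

Lemmas 1–4 are deterministic statements on $E_n$.

**Lemma 1** *Let $S$ be $C^1$ with $\|S\|_\infty+\|S'\|_1\lesssim1$. Then*

*(a) $\Delta\{K_xz_x^jS(\varepsilon-\theta^TW_x)\}\lesssim\delta$ for $j=0,1,2$ and all $\theta$;*

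*(b) $Z_x(S,\theta)\lesssim\delta^{3/2}$ if $|\theta|\lesssim\delta$;*

*(c) $V_x(S)-V_y(S)\lesssim\delta^{5/4}$ if $|x-y|\le h\sqrt\delta$.*

**Proof.** The function $z^jK(z)$ is a finite signed mixture of indicators of subintervals of $[-1,1]$, and $S(e)=S(-\infty)+\int S'(t)1(e>t)\,dt$. So each quantity is a mixture, of total weight $O_*(1)$, of terms $h^{-1}\Delta H$ with $H$ a trapezoid. Here $PH\lesssim h\eta$, with $\eta=1$, $\delta$ and $\sqrt\delta$ in the three cases. By (A.2), $h^{-1}\Delta H\lesssim\delta\sqrt\eta+\delta^2$. ∎

**Lemma 2** *Let $S$ be as in Lemma 1, with $\|S'\|_\infty\lesssim1$, $PS(\varepsilon)=0$, and $\tau_S=PS'(\varepsilon)$ bounded below by a positive constant. Then*

$$
\begin{aligned}
U_x(\theta)&:=P_n\{K_xW_xS(\varepsilon+m_x-\theta^TW_x)\}\\
&=V_x(S)+Z_x(S,\theta)-\tau_SM_x\theta+O_*(|\theta|^2+h^2).
\end{aligned}\tag{A.3}
$$

*If $U_x\{\theta(x)\}=0$ and $|\theta(x)|\lesssim n^{-\gamma/4}$ for all $x$, then $|\theta(x)|\lesssim\delta$ and*

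$$\theta(x)=(\tau_SM_x)^{-1}\big[V_x(S)+Z_x\{S,\theta(x)\}\big]+O_*(\delta^2+h^2). \tag{A.4}$$

*Moreover, the values of the curve $g+c+\theta_1$ at the design points form a regular vector.*

**Proof.** Dropping $m_x$ costs $O_*(h^2)$, since $P_nK_x\lesssim1$ by Lemma 1(a). The function $s\mapsto PS(\varepsilon-s)$ has derivative $-\int S'(t)f(t+s)\,dt$, which is Lipschitz with constant $\|S'\|_\infty\|f'\|_1$. Hence $PS(\varepsilon-s)=-\tau_Ss+O_*(s^2)$. Writing $P_n=\Delta+P$ gives (A.3).

At a root, Lemma 1(a) gives $|\theta|\lesssim\delta+|\theta|^2$. The square can be absorbed on the left, so $|\theta|\lesssim\delta$ and (A.4) follows. If $|x-y|\le h\sqrt\delta$, then $M_x^{-1}-M_y^{-1}=O(\sqrt\delta)$. Thus (A.4), (A.1) and Lemma 1 give $\theta(x)-\theta(y)\lesssim\delta^{5/4}$. Since $B=n^{o(1)}$, (3.1) holds. ∎

Put $\rho=\ell_b(f)-\ell_b(0)$ and $\psi_b=-\rho'$. The function $\rho$ vanishes off $A$, and its derivatives of orders $0$ to $3$ are $O_*(1)$. Also $\psi_b=f\ell_b'(f)\psi$, where the factor $f\ell_b'(f)$ is uniformly bounded and tends to one pointwise. Dominated convergence and integration by parts give

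$$P(\psi_b-\psi)^2\to0,\qquad P\psi_b'=P\psi_b\psi\to\tau. \tag{A.5}$$

**Lemma 3** *Let $a$ be regular and $c=d_1$. Then $q=\ell_b\{f_a(\cdot-c)\}-\ell_b(0)$ vanishes off $A$, and $\|D^j(q-\rho)\|_\infty\le n^{-\gamma}$ for $j=0,1,2$.*

**Proof.** Divide $[0,1]$ into $N=\lceil1/(h\sqrt\delta)\rceil$ equal bins $I$. Let $s_I$ be one of the values $d_i-c$ with $X_i\in I$ and $i<n$, or zero if there is none. Let $\widehat F$ be the empirical distribution function of the $\varepsilon_i-d_i+c$, and put

$$\widetilde F(t)=\sum_IP_n(X\in I,\ \varepsilon\le t+s_I),\qquad \bar F(t)=\sum_IP(X\in I,\ \varepsilon\le t+s_I).$$

The difference $\widetilde F(t)-\bar F(t)$ is $\Delta(\varepsilon\le t)$ plus $N$ terms $\pm\Delta H$, each with $PH\le Cn^\gamma\delta/N$. Put $\eta=n^\gamma\delta^{5/4}$. Since $\log n/n=h\delta^2$, (A.2) gives

$$\|\widetilde F-\bar F\|_\infty\lesssim\delta\sqrt h+(Nh\,n^\gamma\delta^3)^{1/2}+Nh\delta^2\lesssim\eta.$$

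By (3.1), $\widetilde F(t-\eta)-1/n\le\widehat F(t)\le\widetilde F(t+\eta)+1/n$. As $\bar F$ is Lipschitz, $\|\widehat F-\bar F\|_\infty\lesssim\eta$.

Now $\widehat f:=f_a(\cdot-c)$ equals $\mathcal K_\hbar*d\widehat F$. Put $\bar f=\mathcal K_\hbar*d\bar F$. Integration by parts and (A.1) give, for $j\le2$,

$$\|D^j(\widehat f-\bar f)\|_\infty\lesssim\eta\hbar^{-3}\le n^\gamma\delta^{1/20}\le n^{-3\gamma/2}.$$

The function $\bar f$ is a signed average of translates of $f$ by at most $\hbar+n^\gamma\delta\le2n^{-2\gamma}$. By Hölder continuity, $\|\widehat f-f\|_\infty\lesssim n^{-\gamma}$. So $\widehat f<b/2$ off $A$, and $q$ vanishes there. On $A$ we have $D^j(\bar f-f)\lesssim n^{-2\gamma}$ for $j\le2$. The chain rule then gives $D^j(q-\rho)\lesssim n^{-3\gamma/2}$, which suffices. ∎

**Lemma 4** *Let $a$ be regular. Then (2.1) attains its maximum at every $x$. For a suitable constant $c$, all maximizers satisfy the hypotheses of Lemma 2 with one function $S$, which vanishes off $A^+$ and has*

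$$\|S-\psi_b\|_\infty+\|S'-\psi_b'\|_\infty\lesssim n^{-\gamma/2}. \tag{A.6}$$

**Proof.** We first show that, for some $c_1>0$ independent of $n$,

$$P\rho(\varepsilon)-P\rho(\varepsilon-s)\ge c_1\min(s^2,1). \tag{A.7}$$

Let $\Phi(y)=\int_0^y\{\ell_b(t)-\ell_b(0)\}\,dt$ and $f_s=f(\cdot-s)$. By translation invariance of Lebesgue measure, the left side of (A.7) equals

$$\int\{\Phi(f)-\Phi(f_s)-\Phi'(f_s)(f-f_s)\}.$$

Here $\Phi''\ge0$, and $\Phi''\ge1/\|f\|_\infty$ on $[\|f\|_\infty/2,\|f\|_\infty]$. The integral is therefore at least $\|v-v(\cdot-s)\|_2^2/(2\|f\|_\infty)$, where $v=(f-\|f\|_\infty/2)_+$. The Fourier transform of $v$ is bounded away from zero near the origin, so Plancherel's identity gives (A.7).

Take $q$ and $c$ from Lemma 3. By (A.7), $s\mapsto Pq(\varepsilon-s)$ has a maximizer $s_0\lesssim n^{-\gamma/2}$. Replace $q$ by $q(\cdot-s_0)$ and $c$ by $c+s_0$, and put $S=-q'$. Then $PS(\varepsilon)=0$, $S$ vanishes off $A^+$, and $D^j(q-\rho)\lesssim n^{-\gamma/2}$ for $j\le2$. This gives (A.6) and the bounds on $S$ required in Lemma 2. By (A.5), $\tau_S\to\tau$.

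After division by $n$ and removal of a constant, (2.1) is

$$P_n\{K_xq(\varepsilon+m_x-\theta^TW_x)\}=P\{K_x\rho(\varepsilon-\theta^TW_x)\}+O_*(n^{-\gamma/2}),$$

uniformly in $\theta\in\mathbb R^2$, by Lemma 1(a). By (A.7), the first term on the right falls below its value at zero by at least

$$c_1P\big[K_x\min\{(\theta^TW_x)^2,1\}\big]\ge\tfrac12c_1\lambda_{\min}(M_x)\min(|\theta|^2,1).$$

So maximizers exist and are $O_*(n^{-\gamma/4})$. They are zeros of the gradient, which is $U_x$. ∎

The pointwise bound $\delta^{3/2}$ on $Z_x$ need not be $o(n^{-1/2})$. Integration over $x$ improves it.

**Lemma 5** *Let $R\lesssim\delta$ be nonrandom, and let $\mathcal S$ be the class of 1-Lipschitz functions vanishing off $A^+$. With probability tending to one, every $S\in\mathcal S$ satisfies*

$$T(S):=\int_0^1\sup_{|\theta|\le R}|Z_x(S,\theta)|\,dx\lesssim\delta^2+\delta^{2/3}n^{-1/3}.$$

**Proof.** Fix $S$ and $x$. The summands of $Z_x(S,\theta)$ are $O_*(\delta/h)$ and have variance $O_*(\delta^2/h)$. Bernstein's inequality, applied on a grid of mesh $1/n$ in $\theta$, gives

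$$E\sup_{|\theta|\le R}|Z_x(S,\theta)|\lesssim\delta\Big(\frac{\log n}{nh}\Big)^{1/2}+\delta\,\frac{\log n}{nh}+\frac1n\lesssim\delta^2.$$

Thus $ET(S)\lesssim\delta^2$. Since $\int K_h=1$, changing one observation changes $T(S)$ by at most some $L\lesssim\delta/n$. The bounded differences inequality (McDiarmid, 1989) then states that $\Pr\{T(S)>ET(S)+t\}\le\exp\{-2t^2/(nL^2)\}$.

Put $\eta=\delta^{2/3}n^{-1/3}$. Discretizing arguments and values shows that $\mathcal S$ has an $\eta$-net in supremum norm with at most $e^N$ members, where $1/\eta\le N\lesssim1/\eta$. With probability at least $1-e^{-N}$, every member has $T(S)\lesssim\delta^2+\delta\sqrt{N/n}\lesssim\delta^2+\eta$. Finally, $|T(S)-T(\widetilde S)|\le C\|S-\widetilde S\|_\infty$. ∎

**Proof of Theorem 1.** Work on the event where (A.2) and Lemma 5 hold and $a^{(0)}$ is regular, taking for $R$ the bound on $|\theta(x)|$ from Lemma 2. By Lemmas 4 and 2, each step maps a regular vector to a regular vector. The inequalities (3.1) define a closed set, so any limit is regular too.

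Hence every choice of $\widehat g$ has the form $g+c+\theta_1$, with $|\theta|\lesssim\delta$ and with (A.4) and (A.6) in force. The constants in these bounds do not depend on the choice. This proves the first assertion.

Let $e_1=(1,0)^T$, and define the nonrandom weight

$$\omega(X)=\int_0^1\phi(x)\,e_1^TM_x^{-1}W_xK_x\,dx.$$

It is uniformly bounded and converges to $\phi/p$ on $(0,1)$. Since $P(K_xW_x)=M_xe_1$, we have exactly $P\omega=\int\phi=0$.

Integrate the first component of (A.4) against $\phi$. The constant $c$ drops out, and Lemma 5, applied to a multiple of $S$, gives

$$\sqrt n\int_0^1\phi(\widehat g-g)=\frac1{\tau_S\sqrt n}\sum_{i=1}^n\omega(X_i)S(\varepsilon_i)+O_*(\kappa^{1/3}). \tag{A.8}$$

The remainder tends to zero by Condition 5.

Relabel the observations so that the errors increase. Because $X$ and $\varepsilon$ are independent, the $\omega(X_i)$ remain independent, bounded and centred. Summation by parts and Kolmogorov's maximal inequality give

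$$\Big|\sum_{i=1}^n\omega(X_i)(S-\psi_b)(\varepsilon_i)\Big|\le\|S'-\psi_b'\|_1\max_{j\le n}\Big|\sum_{i\le j}\omega(X_i)\Big|=o_p(\sqrt n).$$

Indeed, the maximum is $O_p(\sqrt n)$ and does not involve $S$, while $\|S'-\psi_b'\|_1\lesssim n^{-\gamma/2}$ by (A.6). So $S$ may be replaced by $\psi_b$ in (A.8).

The variable $\omega(X)\psi_b(\varepsilon)-\phi(X)\psi(\varepsilon)/p(X)$ is centred and tends to zero in $L^2(P)$, by (A.5). Together with $\tau_S\to\tau$, this proves (3.2). The central limit theorem gives the normal limit.

It remains to check that $\xi=\phi(X)\psi(\varepsilon)/\{\tau p(X)\}$ is the efficient influence function. Perturbing $g$ in a smooth direction $u$, and perturbing $f$ and $p$, produces scores

$$u(X)\psi(\varepsilon)+s(\varepsilon)+t(X),\qquad Ps=Pt=0.$$

Since $\int\phi=0$ and $P\psi=0$, the inner product of $\xi$ with this score is $\int\phi u$, which is the derivative of $\int\phi g$. Also $\xi$ lies in the closure of these scores, as one sees by letting $u$ approach $\phi/(\tau p)$. Hence $\xi$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and attains the convolution bound (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). ∎

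## Appendix B: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Work on $E_n$.

(i) Choose $c$ with $P\tanh(\varepsilon-c)=0$, and put $S=\tanh(\cdot-c)$. The negative of the local loss is concave in $\theta$, with gradient $U_x$. By (A.3) and Lemma 1(a), $\theta^TU_x(\theta)<0$ on the circle $|\theta|=n^{-\gamma}$. The fit therefore lies inside this circle, and Lemma 2 applies.

(ii) Let $S_n$ be the identity function clipped at $\pm n^{1/6}$, and put $c=PS_n(\varepsilon)$ and $S=S_n-c$. With probability tending to one, no error is clipped. We have

$$S_n(e)=\int_0^{n^{1/6}}\{1(e>t)-1(e\le-t)\}\,dt.$$

For an interval $I$ of length at most $2h\eta$, (A.2) therefore gives

$$h^{-1}\Delta\{1_I(X)S_n(\varepsilon)\}\lesssim\delta\sqrt\eta\int_0^\infty P(|\varepsilon|\ge t)^{1/2}dt+n^{1/6}\delta^2\lesssim\delta\sqrt\eta+\delta^{4/3}.$$

As in Lemma 1, it follows that $V_x(S)\lesssim\delta$ and that (c) holds for $S$. The normal equations read $P_n(K_xW_xW_x^T)\theta=V_x(S)+O_*(h^2)$, and the matrix is $M_x+O_*(\delta)$. Thus $\theta(x)=M_x^{-1}V_x(S)+O_*(\delta^2+h^2)$. Regularity follows as in Lemma 2. ∎

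**Proof of Proposition 2.** Choose $u$ and $c_0,c_2>0$ such that $\mathcal K\le-c_2$ on $[u-3c_0,u+3c_0]\subset(0,1)$. Fix an integer $N>2\|\mathcal K\|_\infty/c_2$.

Let $t_n>0$ solve $n\hbar f(t_n)=1$, so that $t_n\asymp\sqrt{\log n}$. On $[t_n,t_n+1/t_n]$ we have $e^{-2}\le n\hbar f\le1$. This interval contains $\lfloor1/(4\hbar t_n)\rfloor\to\infty$ disjoint cells of length $4\hbar$.

Call a cell with centre $t$ *bad* if it contains exactly $N+1$ of $\varepsilon_1,\ldots,\varepsilon_{n-1}$, with one within $c_0\hbar$ of $t$ and $N$ within $c_0\hbar$ of $t+u\hbar$. The cell and both subintervals have probability of exact order $1/n$. By the multinomial formula, each cell is bad with probability bounded away from zero. For two distinct cells, the ratio of the joint probability to the product tends to one uniformly. Chebyshev's inequality shows that some cell is bad with probability tending to one.

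Let $\varepsilon_i$ be the central error of a bad cell. For any $a$ in the statement, differences of residuals with indices below $n$ are within $c_0\hbar$ of the corresponding differences of errors. In the sum $n\hbar f_a(Y_i-a_i)$, the $N$ neighbours therefore contribute at most $-c_2$ each. Observations $i$ and $n$ contribute at most $\|\mathcal K\|_\infty$ each, and all others contribute zero. The sum is negative. ∎
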